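# A Universal Speed Limit to Synchronization in Sparse Leaderless Networks with Generic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a directed network of arbitrary topology can synchronize. We assume that every unit has at most $k$ inputs, that the largest share of any unit in the collective phase tends to zero, and that the couplings carry independent errors of relative size $\sigma$ with bounded unimodal densities. We prove that, with high probability, the normalized coupling matrix then has arbitrarily many eigenvalues with real part at least $(1-\sigma)k^{-1/2}-o(1)$. For weak errors, the speed limit that Timme, Wolf and Geisel predicted for random networks therefore holds for all such networks, and random regular networks attain it. In the language of graph theory, the Alon–Boppana bound, which is false for regular directed graphs, is restored by arbitrarily weak disorder in the edge weights.

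---

Neural circuits, arrays of oscillators and networks of communicating agents all coordinate their activity through a limited number of connections per unit [1]. Often it matters how long this coordination takes. How much time can be saved by choosing the connections well?

Timme, Wolf and Geisel [2] answered this question heuristically for random wiring. They considered pulse-coupled oscillators with $k$ randomly chosen inputs each and compared the stability matrix with a Gaussian random matrix. For large networks they predicted the synchronization time

$$\tau_{\rm syn}=-1\big/\ln\!\big[A_0+(1-A_0)k^{-1/2}\big]\ \ge\ 2/\ln k, \tag{1}$$

where $A_0\in(0,1)$ tends to zero for strong coupling. They found small-world networks to be slower (see also [3]) and expected similar limits for phase-coupled and chaotic units. The spectral edge behind (1) has since been established for several ensembles of random directed graphs. Coste [4] proved an upper bound, and He and Huang [5], Coste and Zhu [6], and Bordenave and Zhu [7] proved lower bounds.

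These results do not say whether (1) constrains networks in general. For undirected graphs, the Alon–Boppana theorem [8] gives a general constraint. For directed graphs, Parzanchevski [9] proved the bound $k^{-1/2}$ for regular families whose matrices split unitarily into blocks of bounded size. In general, however, it is false [7,9]. All non-trivial eigenvalues vanish for feed-forward hierarchies (cf. [10]), and also for de Bruijn graphs [11], in which all units have equal influence.

In this Letter, we show that (1) can be beaten only by giving some unit a finite share of the influence or by tuning the couplings. Every leaderless network of bounded in-degree obeys the speed limit, with high probability, once its couplings carry small independent errors. Nothing is assumed about out-degrees, expansion, short cycles or normality. The proof rests on an inequality between the resolvent of the coupling matrix and the entropy of the associated random walk.

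We describe the intended network by a row-stochastic $N\times N$ matrix $Q$. Unit $i$ receives input from the $k_i$ units $j$ with $Q_{ij}>0$, and loops are allowed. We assume that $Q$ has a unique stationary distribution $\pi$, as is necessary for synchronization. The number $\pi_i$ is the share of unit $i$ in the final phase shift that follows a small perturbation. We put

$$\pi_*=\max_i\pi_i,\qquad h=-\sum_{i,j}\pi_iQ_{ij}\ln Q_{ij}.$$

A sequence of networks is *leaderless* if $\pi_*\to0$. This is the wisdom condition of Golub and Jackson [12], and it holds for connected regular directed graphs of growing size, where $\pi_*=1/N$. On the degrees we assume only

$$\sum_i\pi_ik_i\le k .$$

By Jensen's inequality, the entropy rate then satisfies $h\le\ln k$.

As in smoothed analysis [13], the actual couplings are a random perturbation of the intended ones,

$$W_{ij}=u_{ij}Q_{ij},\qquad u_{ij}\in[1-\sigma,1],\qquad 0<\sigma\le\tfrac12 .$$

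The $u_{ij}$ are independent, and each has a unimodal density bounded by $\beta$. Necessarily $\beta\ge1/\sigma\ge2$, and for uniform errors $\beta=1/\sigma$. We treat direct coupling ($\theta=0$) and diffusive coupling ($\theta=1$) together by setting

$$H=W+\theta\,\mathrm{diag}\Big(1-\sum_jW_{ij}\Big).$$

In both cases $H\ge(1-\sigma)Q$ entrywise, and the row sums of $H$ lie in $[1-\sigma,1]$. We list its eigenvalues $\lambda_1,\lambda_2,\dots$ with algebraic multiplicity, by decreasing real part. They lie in the closed unit disk, and $\lambda_1\in[1-\sigma,1]$ is the Perron root.

The integrate-and-fire oscillators of [2] correspond to $\theta=0$. They obey $\dot V_i=\gamma(I-V_i)$ with $I>1$ and $\gamma=\ln[I/(I-1)]$. At $V_j=1$, unit $j$ is reset to zero and emits a pulse, which changes $V_i$ by $\varepsilon W_{ij}\le0$ after a delay $\tau\in(0,1)$. Near synchrony, unit $i$ receives one pulse from each input between its consecutive firing times $t_i$ and $t_i'$. Integration gives

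$$(I-1)e^{\gamma t_i'}=Ie^{\gamma t_i}+|\varepsilon|e^{\gamma\tau}\sum_jW_{ij}e^{\gamma t_j}.$$

In the variables $e^{\gamma t_i}$ the return map is thus linear. It is proportional to $A_0+(1-A_0)W$, where $A_0=I/(I+|\varepsilon|e^{\gamma\tau})$. The errors turn the synchronous state into a phase-locked state (cf. [14]), given by the Perron vector of $W$ as long as this vector respects the assumed order of events. Its synchronization time, in periods, is determined by

$$e^{-1/\tau_{\rm syn}}=\max_{n\ge2}\frac{|A_0+(1-A_0)\lambda_n|}{A_0+(1-A_0)\lambda_1}\ \ge\ A_0+(1-A_0)\,\mathrm{Re}\,\lambda_2 . \tag{2}$$

To obtain (1) at finite coupling we therefore need to locate eigenvalues in the direction of the positive real axis. Our main result does this.

**Theorem.** *For all $k\ge1$, $\beta\ge2$, $\eta\in(0,1)$ and $m\ge2$ there is $\delta=\delta(k,\beta,\eta,m)>0$ with the following property. Let $Q$ and $H$ be as above, of any size, and let $\pi_*\le\delta$. Then, with probability at least $1-\eta$, at least $m$ eigenvalues of $H$ lie within distance $\eta$ of the real interval $[s,1]$, where*

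$$s=(1-\sigma)e^{-h/2}\ \ge\ (1-\sigma)k^{-1/2}.$$

*In particular $\mathrm{Re}\,\lambda_m\ge s-\eta$. For $m=2$ one may take $\delta=\exp(-C\ln^4\beta)$ with $C=C(k,\eta)$.*

To prove the theorem, we may assume that $Q$ is irreducible. Indeed, the support of $\pi$ receives no input from outside, so it defines a diagonal block of the block-triangular matrix $H$, and this block is of the same type. We may also assume $\eta\le1/(4\sqrt k)$, so that $s\ge2\eta$. We write

$$G(z)=(z-H)^{-1},\qquad \Lambda=\ln\beta,\qquad \ln^{\pm}y=\max(\pm\ln y,0),$$

and $Q^t_{ij}$, $H^t_{ij}$ for the entries of matrix powers. Let $X_0,X_1,\dots$ be the stationary Markov chain with transition matrix $Q$, independent of the errors. Since $Q^t_{X_0X_t}\ge\prod_{n<t}Q_{X_nX_{n+1}}$, we have

$$-\mathbb E\ln Q^t_{X_0X_t}\le th. \tag{3}$$

The proof compares two estimates at a real point $x<s$. If few eigenvalues lie near $[x,1]$, the disorder forces $|G_{X_0X_t}|^2$ to be, on logarithmic average, not much larger than $Q^t_{X_0X_t}$. Positivity of the couplings makes it exponentially larger, unless the network has a leader.

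The disorder enters only through the next lemma, which adapts Kane's rotation argument for Gaussian polynomials [15]. For a function $f$ of the errors, let

$$|\nabla_lf|=\sum_{l'}\Big|\frac{\partial f}{\partial u_{ll'}}\Big|,$$

where $l'$ runs over the inputs of $l$.

**Lemma 1.** *After adjoining auxiliary randomness to each edge, there are random variables $b_l\ge1$ with $\mathbb Eb_l\le4\beta k_l$, each depending only on row $l$, such that every nonzero complex polynomial $f$ in the errors of degree at most $d$ satisfies*

$$\mathbb E\Big(\sum_l\frac{|\nabla_lf|^2}{b_l^2|f|^2}\Big)^{1/4}\le Cd. \tag{4}$$

*The constant $C$ is absolute.*

*Proof.* For each edge $e$, generate $u_e$ as the abscissa of a uniform point under the graph of its density. Let $J_e$ be the set on which the density exceeds the ordinate of this point. Then $J_e$ is an interval, $\mathbb E|J_e|^{-1}\le\beta$, and

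$$u_e=\mathrm{mid}(J_e)+\tfrac12|J_e|\xi_e,$$

with $\xi_e$ uniform on $[-1,1]$ and independent of $J_e$. Put $b_l=\sum_e2|J_e|^{-1}(1-\xi_e^2)^{-1/2}$, summed over the edges of row $l$. Then $\mathbb Eb_l\le4\beta k_l$ and

$$\sum_lb_l^{-2}|\nabla_lf|^2\le\Sigma^2:=\sum_e(1-\xi_e^2)\,|\partial f/\partial\xi_e|^2 .$$

Condition on the intervals and regard $f$ as a polynomial in $\xi$. Let $\zeta_e=(1-\xi_e^2)^{1/2}\cos\psi_e$ with independent uniform angles $\psi_e$. The pair $(\xi_e,\zeta_e)$ consists of two coordinates of a uniform point on the unit sphere in $\mathbb R^3$, so its law is rotation invariant.

The function $\Phi(\vartheta)=f(\xi\cos\vartheta+\zeta\sin\vartheta)$ is almost surely a nonzero trigonometric polynomial of degree at most $d$. Factorizing it gives $|\Phi'/\Phi|\le d+\sum_a|e^{i\vartheta}-z_a|^{-1}$ with at most $2d$ complex numbers $z_a$. The average of $|\Phi'/\Phi|^{1/2}$ over $\vartheta$ is therefore at most $Cd$. By rotation invariance,

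$$\mathbb E|\Phi'(0)/\Phi(0)|^{1/2}\le Cd .$$

Given $\xi$, the quantity $S=\Phi'(0)=\sum_e\zeta_e\,\partial f/\partial\xi_e$ is a sum of independent symmetric terms, with $\mathbb E|S|^2=\Sigma^2/2$ and $\mathbb E|S|^4\le3\Sigma^4$. Hölder's inequality $\mathbb E|S|^2\le(\mathbb E|S|^{1/2})^{4/7}(\mathbb E|S|^4)^{3/7}$ yields $\mathbb E|S|^{1/2}\ge c\,\Sigma^{1/2}$. This proves (4). ∎

Ratios such as $|\nabla_lf|/|f|$ are read as zero when $f$ vanishes identically. In Lemmas 2–4 we make the following assumption.

*Gap assumption.* The set $U\subset\mathbb C\setminus\{0,1\}$ is open, connected and contains $\{|z|\ge2\}$. There is an event $\mathcal B$, determined by the errors and of probability at least $\alpha>0$, on which $H$ has no eigenvalue in $U$.

We write $\mathbb P_{\mathcal B}$ and $\mathbb E_{\mathcal B}$ for conditioning on $\mathcal B$. The walk remains stationary and independent of the errors, and $\mathbb E_{\mathcal B}Y\le\alpha^{-1}\mathbb EY$ for $Y\ge0$. Constants $C,c>0$ may now depend on $k,\eta,\alpha,U$ and on specified points or compact subsets of $U$. They do not depend on $N,Q,\beta,\sigma$ or $t$.

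By Cramer's rule, on $\mathcal B$ the entries of $G$ are bounded on each compact subset of $U$ by a deterministic constant that does depend on $N$. We use only that this constant is finite.

**Lemma 2.** *For every compact $K\subset U$ and every $t\ge1$,*

$$\int_K\mathbb E_{\mathcal B}\big(\ln^-|G_{X_0X_t}(z)|\big)^2\,d^2z\le C(t\Lambda)^2,\qquad \mathbb E_{\mathcal B}\ln^+\max_K|G_{X_0X_t}|\le Ct\Lambda. \tag{5}$$

*Proof.* We use two standard facts. Let $K'\subset U$ be the closure of a bounded connected neighborhood of $K\cup\{2\}$. For $g$ holomorphic on $U$, the sub-mean value inequality gives

$$\ln^+\max_K|g|\le C\int_{K'}\ln^+|g|\,d^2z . \tag{6}$$

If also $|g(2)|\ge1/2$, then

$$\big\|\ln^-|g|\big\|_{L^2(K)}\le C(1+a),\qquad a=\ln^+\max_{K'}|g|. \tag{7}$$

Indeed, the nonpositive subharmonic functions on a planar domain that are at least $-1$ at a fixed point form a bounded set in $L^2_{\rm loc}$ [16, Theorems 3.2.12–13]. This applies to $(\ln|g|-a)/(1+a)$.

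We now vary one row of $H$ at a time, in the spirit of the fractional moment method [17]. Fix $z\in K$ and write $G_{ij}=f_{ij}/f$, where $f=\det(z-H)$ and $f_{ij}$ is a cofactor. Both are affine in the errors of each row, and $f\not\equiv0$ by the gap assumption. Put

$$Y_{ilj}=1+\frac{|\nabla_lf|}{|f|}+\frac{|\nabla_lf_{ij}|}{|f_{ij}|}.$$

Condition on all rows but $l$. Lemma 1 with $d=1$ and the Cauchy–Schwarz inequality give $\mathbb EY_{ilj}^{1/4}\le C(\beta k_l)^{1/4}$. Hence, if $i,l,j$ are random, independent of the errors, and $l$ has law $\pi$, then

$$\mathbb E_{\mathcal B}(\ln Y_{ilj})^2\le C\Lambda^2. \tag{8}$$

Let $D_l=\sum_{l'}u_{ll'}\,\partial/\partial u_{ll'}$, so that $|D_lg|\le|\nabla_lg|$. Row $l$ of $H-\theta$ is linear and homogeneous in the errors of that row. Together with $(H-\theta)G=(z-\theta)G-1$, this gives

$$D_lG_{ij}=(z-\theta)G_{il}G_{lj}-\mathbb 1_{l=j}G_{ij}. \tag{9}$$

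Likewise $D_lf/f=1-(z-\theta)G_{ll}$ and $\partial G_{lj}/\partial u_{ll'}=Q_{ll'}G_{ll}(G_{l'j}-\theta G_{lj})$. Since $|z-\theta|\ge c$ on $K$, these three identities imply

$$|G_{il}G_{lj}|\le CY_{ilj}|G_{ij}|,\qquad |G_{ll}|\le CY_{ilj}, \tag{10}$$

$$Q_{ll'}|G_{ll}G_{l'j}|\le CY_{llj}|G_{lj}|. \tag{11}$$

By (6), (8) and (10), applied on larger compact sets, $\ln^+\max_{K'}|G_{X_0X_0}|$ has $L^2(\mathbb P_{\mathcal B})$ norm at most $C\Lambda$. Also $G_{ll}(2)=\sum_nH^n_{ll}2^{-n-1}\ge1/2$. So (7) bounds the norm of $\ln^-|G_{X_0X_0}|$ in $L^2(\mathbb P_{\mathcal B}\times K)$ by $C\Lambda$. Moreover $\mathbb E(1/Q_{X_0X_1})=\sum_l\pi_lk_l\le k$, so $\ln Q_{X_0X_1}$ has bounded $L^2$ norm.

Now apply (11) to each step of the walk. For any random index $j$ such that $j$ and the walk are jointly independent of the errors, we obtain

$$|G_{X_0j}|\ge e^{-L}|G_{X_tj}|,\qquad L\ge0,\qquad \|L\|_{L^2(\mathbb P_{\mathcal B}\times K)}\le Ct\Lambda. \tag{12}$$

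The choice $j=X_t$ proves the first bound in (5).

For the second bound, let $a(t)=\mathbb E_{\mathcal B}\ln|G_{X_0X_t}(z)|$. By (8), (10) and stationarity,

$$a(2t)-C\Lambda\ge2\,[a(t)-C\Lambda].$$

For fixed $N$ the sequence $a(t)$ is bounded above, so $a(t)\le C\Lambda$ for every $t$. Together with the first bound, this gives $\int_{K'}\mathbb E_{\mathcal B}\ln^+|G_{X_0X_t}|\,d^2z\le Ct\Lambda$, and (6) completes the proof. ∎

The central step repeats this doubling argument with all rows varied at once. The intermediate point of the walk is then summed over, which gains an entropy term. The gap assumption makes this possible, because it allows us to replace $G$ by a polynomial whose degree does not grow with $N$.

**Lemma 3.** *For each $x\in U$ there is a closed disk $\Delta\subset U$ centered at $x$, depending only on $U$ and $x$, with the following property. If $Z$ is uniform on $\Delta$ and independent of everything else, then*

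$$F(t):=\mathbb E_{\mathcal B}\ln\frac{|G_{X_0X_t}(Z)|^2}{Q^t_{X_0X_t}}\le C(\Lambda+\ln t)\qquad\text{for all }t\ge1. \tag{13}$$

*Proof.* The compact set $\mathbb C\setminus U$ has connected complement. By Runge's theorem there is a polynomial $P$ with $|P|<1/e$ on $\mathbb C\setminus U$ and $|P(x)|>1$. Choose $\Delta$ so that $|P|\ge1$ on it. Let $\Gamma$ be a cycle in $U\cap\{|P|<1/e\}$ with winding number one around $\mathbb C\setminus U$ and zero around $\{|P|\ge1/e\}$.

For $z\in\Delta$, consider the polynomial

$$q_n(\zeta)=\frac{1-P(\zeta)^n/P(z)^n}{z-\zeta}.$$

On $\mathcal B$, the holomorphic functional calculus gives

$$G(z)-q_n(H)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{P(\zeta)^n}{P(z)^n}\,\frac{G(\zeta)}{z-\zeta}\,d\zeta. \tag{14}$$

This identity persists under small changes of $H$, so it may be differentiated in the errors.

Put $z=Z$ and $(i,l,j)=(X_0,X_t,X_{2t})$. Let $p=Q^t_{il}Q^t_{lj}/Q^{2t}_{ij}$ be the conditional probability of the midpoint $l$ given the endpoints. The values of $F$ are finite by Lemma 2, and stationarity gives

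$$2F(t)-F(2t)=2\,\mathbb E_{\mathcal B}\ln R,\qquad R=\frac{|G_{il}G_{lj}|}{\sqrt p\,|G_{ij}|}. \tag{15}$$

Given $z,i,j$, the function $f_n=q_n(H)_{ij}$ is a fixed polynomial of degree at most $Cn$ in the errors. Let $M_{ij}=1+\max_\Gamma|G_{ij}|$. By (9) and (14),

$$|f_n-G_{ij}|+|D_lf_n-D_lG_{ij}|\le Ce^{-n}M_{il}M_{lj}M_{ij}.$$

Let $n_*$ be the least $n\ge1$ for which the right side is at most $\sqrt p\,|G_{ij}|$. Since $p\ge Q^t_{il}Q^t_{lj}$, Lemma 2 and (3) give $\mathbb E_{\mathcal B}n_*\le Ct\Lambda$. We have $|f_{n_*}|\le2|G_{ij}|$, so (9) yields

$$R\le C\Big(1+\frac{\mathbb 1_{l=j}}{\sqrt p}+b_lT_{n_*}\Big),\qquad T_n=\frac{|\nabla_lf_n|}{b_l\sqrt p\,|f_n|}. \tag{16}$$

Averaging $T_n^2$ over the midpoint, with everything else fixed, cancels the factor $1/p$ and gives at most $\sum_l|\nabla_lf_n|^2/(b_l^2|f_n|^2)$. By Jensen's inequality and Lemma 1, $\mathbb E_{\mathcal B}T_n^{1/2}\le Cn$. Furthermore

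$$T_{n_*}^{1/2}\le n_*^3\sum_{n\ge1}n^{-3}T_n^{1/2},$$

and the sum has bounded expectation. Thus $\mathbb E_{\mathcal B}\ln^+T_{n_*}\le C+6\ln(Ct\Lambda)$.

The other terms in (16) satisfy $\mathbb E_{\mathcal B}\ln b_l\le C\Lambda$ and $\mathbb E_{\mathcal B}(\mathbb 1_{l=j}/p)\le1$. So (15) becomes

$$F(t)\le\tfrac12F(2t)+C(\Lambda+\ln t).$$

For fixed $N$, the function $F$ is bounded above, because $G$ is bounded and $-\mathbb E\ln Q^t_{X_0X_t}\le\ln N$. Iteration gives $F(t)\le C\sum_{n\ge0}2^{-n}[\Lambda+\ln(2^nt)]$, which is (13). ∎

For real $x>1$, the series $G_{ij}(x)=\sum_nH^n_{ij}x^{-n-1}$ is bounded below by each of its terms. Lemma 3 shows that for $x<s$ this lower bound must fail with appreciable probability.

**Lemma 4.** *Let $x\in U$ be real with $0<x\le s-\eta/4$, and let $\mathcal G_t$ be the event*

$$|G_{X_0X_t}(x)|>\tfrac12H^t_{X_0X_t}x^{-t}.$$

*There is a constant $C_1$ such that $\mathbb P_{\mathcal B}(\mathcal G_t^c)\ge c\Lambda^{-2}$ for $t=\lceil C_1\Lambda\rceil$.*

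*Proof.* Let $\omega=\mathbb P_{\mathcal B}(\mathcal G_t^c)$. On $\mathcal G_t$ we use $H^t\ge(1-\sigma)^tQ^t$, together with the fact that the mean of $\ln|G_{X_0X_t}|$ over $\Delta$ is at least its value at $x$. On the complement we use the first bound in (5) and the Cauchy–Schwarz inequality. With (3), this gives

$$F(t)\ge2t(1-\omega)\ln\frac{1-\sigma}{x}-th-2-Ct\Lambda\sqrt\omega .$$

Now $2\ln[(1-\sigma)/x]-h=2\ln(s/x)\ge\eta/2$. Hence $F(t)+2\ge t(\eta/2-C\Lambda\sqrt\omega)$. If $C_1$ is large enough, Lemma 3 gives $F(t)+2\le\eta t/4$, and the claim follows. ∎

It remains to show that $\mathcal G_t$ is nevertheless very likely in a leaderless network. We carry positivity along the real axis with a quantitative form of the classical argument for Pringsheim's theorem.

**Lemma 5.** *Let $0<x<2$, $r=\eta/8$ and $0\le\omega\le1$. Let $g$ be holomorphic near $\{z:\mathrm{dist}(z,[x,2])\le2r\}$, bounded by one on this set, and real on $[x,2]$. Put $c_n(y)=(-r)^ng^{(n)}(y)/n!$. If $c_n(2)\ge-2\omega$ for all $n\ge0$, then $g(x)\ge-2\omega^{c}$ with $c=c(\eta)\in(0,1)$.*

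*Proof.* Cauchy's estimate gives $|c_n(y)|\le2^{-n}$ on $[x,2]$. Suppose that $c_n(y)\ge-2\omega$ for all $n$, and let $0\le a\le1/2$ with $y-ar\ge x$. Then

$$c_n(y-ar)=\sum_{j\ge0}\binom{n+j}{j}a^jc_{n+j}(y)\ge-2^{n+2}\omega .$$

The smaller of $2^{-n}$ and $2^{n+2}\omega$ is at most $2\sqrt\omega$. So the hypothesis holds at $y-ar$ with $\sqrt\omega$ in place of $\omega$. We reach $x$ after $\lceil4/r\rceil$ equal steps. ∎

In both parts of the proof of the theorem we use a domain

$$\Omega=\{|z|>\tfrac32\}\cup\{z:\mathrm{dist}(z,[x,2])<\rho\},$$

where $s-\eta/2\le x\le s-\eta/4$ and $\eta/4<\rho\le\eta/2$. Its points satisfy $|z|\ge\eta$. Every eigenvalue in $\Omega$ lies within $\eta$ of $[s,1]$.

*Proof of the theorem for $m=2$.* Let $\mathcal B$ be the event that $\lambda_1$ is the only eigenvalue within $\eta$ of $[s,1]$, and suppose that $\mathbb P(\mathcal B)>\eta$. We show that $\ln(1/\pi_*)\le C\Lambda^4$.

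Take $\rho=\eta/2$ and let $x$ be a multiple of $\eta/4$. The gap assumption holds with $U=\Omega\setminus[x+\eta/4,1]$ and $\alpha=\eta$. There are only finitely many possible $x$, so all constants depend on $k$ and $\eta$ alone. Let $t$ be as in Lemma 4 and put $(i,j)=(X_0,X_t)$.

Let $v,w>0$ be right and left Perron vectors of $H$ with $\sum_lv_lw_l=1$. The only pole of $G_{ij}$ in $\Omega$ is $\lambda_1$, and its residue is $v_iw_j=(v_i/v_j)\,v_jw_j$. Since $j$ has law $\pi$ and is independent of the errors,

$$\mathbb E_{\mathcal B}\,v_jw_j\le\pi_* . \tag{17}$$

By stationarity, $\ln(v_i/v_j)$ has mean zero. Since $v_l\ge\frac12Q_{ll'}v_{l'}$, its negative part has mean at most $t(h+\ln2)$. The same is then true of its positive part.

Let $M$ be one plus the maximum of $|G_{ij}|$ on the curve $\mathrm{dist}(z,[x,2])=\eta/4$, which lies in $U$. Suppose that $v_iw_j\le1$. The function

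$$g(z)=G_{ij}(z)-H^t_{ij}z^{-t-1}-\frac{v_iw_j}{z-\lambda_1}$$

is holomorphic on $\Omega$, and by the maximum principle it is bounded by $C^tM$ inside the curve. The first two terms together form a series in $1/z$ with nonnegative coefficients. Hence $(-1)^ng^{(n)}(2)/n!\ge-v_iw_j$ for all $n$. Lemma 5, applied to $g/(C^tM)$, gives

$$G_{ij}(x)\ge H^t_{ij}x^{-t-1}-C^tM(v_iw_j)^c .$$

Since $x<1$ and $H^t\ge2^{-t}Q^t$, the event $\mathcal G_t$ therefore holds whenever $\ln(1/v_jw_j)\ge CS$, where

$$S=t+\ln M+\ln^+(v_i/v_j)-\ln Q^t_{ij}.$$

By Lemma 2, (3) and the bound on $\ln^+(v_i/v_j)$, we have $\mathbb E_{\mathcal B}S\le Ct\Lambda\le C\Lambda^2$. Markov's inequality and (17) now give

$$\mathbb P_{\mathcal B}(\mathcal G_t^c)\le\sqrt{\pi_*}+\frac{C\Lambda^2}{\ln(1/\pi_*)}\le\frac{C'\Lambda^2}{\ln(1/\pi_*)} .$$

Comparison with Lemma 4 yields $\ln(1/\pi_*)\le C\Lambda^4$. ∎

*Proof of the theorem for general $m$.* Suppose that no $\delta$ works for some $k,\beta,\eta,m$. Then there is a sequence of networks with $\pi_*\to0$, and there are events $\mathcal B_0$ of probability greater than $\eta$ on which fewer than $m$ eigenvalues lie within $\eta$ of $[s,1]$. We pass to subsequences freely and assume that $s\to s_0$.

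We first arrange the gap assumption. List these eigenvalues, padded with zeros, as an $m$-tuple in the closed unit disk. We may assume that its law given $\mathcal B_0$ converges. Let $(z_1,\dots,z_m)$ be a point in the support of the limit. Choose $x\in(s_0-\eta/2,s_0-\eta/4)$ different from all $z_a$, and choose $\rho$ so that no $z_a$ lies on $\partial\Omega$.

Let $U$ be $\Omega$ with small disjoint closed disks removed around the points of $\{1,z_1,\dots,z_m\}\cap\Omega$. We take these disks inside $\Omega\setminus\{x\}$. Let $\mathcal B$ be the part of $\mathcal B_0$ on which $U$ contains no eigenvalue. By the choice of the $z_a$, its probability is eventually at least some $\alpha>0$. Fix $t$ as in Lemma 4; it does not vary along the sequence. We will show that $\mathbb P_{\mathcal B}(\mathcal G_t)\to1$, which contradicts that lemma.

Take independent copies of the walk, with endpoints $(i_a,j_a)$ at times $0$ and $t$, for $a=1,2,\dots$. Put $g_a=G_{i_aj_a}$. By Lemma 2 and Montel's theorem, each $g_a$ is tight under $\mathbb P_{\mathcal B}$ for locally uniform convergence on $U$. We claim that for each finite set $T$ of indices,

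$$\det(G_{i_aj_b})_{a,b\in T}-\prod_{a\in T}g_a\longrightarrow0 \tag{18}$$

in probability, locally uniformly on $U$.

It suffices to show that each cyclic product $\Pi=G_{i_1j_2}G_{i_2j_3}\cdots G_{i_nj_1}$ with $n\ge2$ tends to zero. Let $K\subset U$ be compact. By irreducibility and Lemma 2, every $\ln|G_{ij}|$ belongs to $L^1(\mathbb P_{\mathcal B}\times K)$. For $a\ne b$, the variable $\ln|G_{i_aj_b}/G_{j_aj_b}|$ has mean zero, since $i_a$ and $j_a$ both have law $\pi$ and are independent of $j_b$. Its negative part is bounded in $L^1$ by (12), uniformly along the sequence, and hence so is its positive part.

Next, (8) and (10) bound $\ln^+|G_{j_1j_2}\cdots G_{j_nj_1}|$ in $L^1$. Thus $\ln^+|\Pi|$ is bounded in $L^1$, and $\Pi$ is tight by (6). For $|z|\ge2$ we have $\sum_j|G_{ij}(z)|\le1$, so $\mathbb E_{\mathcal B}|\Pi(z)|\le\pi_*\to0$. Every limit of $\Pi$ therefore vanishes on the connected set $U$. This proves (18).

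Let $\chi$ be the monic polynomial, of degree less than $m$, whose zeros are the eigenvalues in $\Omega$. By Jacobi's identity, every minor of $G$ is a polynomial divided by $\det(z-H)$. So $\chi\det(G_{i_aj_b})_{a,b\in T}$ is holomorphic on $\Omega$.

Put $y=H^t_{i_1j_1}$ and pass to a limit in law of $(y,\chi,g_1,g_2,\dots)$, denoted by the same letters. By the maximum principle, the property of extending holomorphically from $U$ to $\Omega$ is preserved under locally uniform limits. By (18), almost surely $\chi\prod_{a\in T}g_a$ extends holomorphically to $\Omega$ for every finite $T$.

The $g_a$ are thus meromorphic on $\Omega$, with poles only at zeros of $\chi$, and fewer than $m$ of them have a pole at any given zero. In total, fewer than $m^2$ of them have a pole. They form an infinite identically distributed sequence, so almost surely $g_1$ has no pole.

Apply Lemma 5 with $\omega=0$ to a positive multiple of $g_1(z)-yz^{-t-1}$. This gives $g_1(x)\ge yx^{-t-1}$. Moreover $y>0$ almost surely, because (3) gives $\mathbb E_{\mathcal B}\ln(1/y)\le t\ln(2k)$ along the sequence. So the strict inequality defining $\mathcal G_t$ holds almost surely in the limit, and $\mathbb P_{\mathcal B}(\mathcal G_t)\to1$. ∎

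We now return to the dynamics. The explicit value of $\delta$ for $m=2$ allows the errors to vanish as the network grows. The theorem and (2) immediately give the following.

**Corollary 1.** *Fix $k>1$ and consider any leaderless sequence of networks with $\sum_i\pi_ik_i\le k$. Let the errors be uniform, with $\sigma\to0$ and $\ln^4(1/\sigma)=o(\ln(1/\pi_*))$. Then, with probability tending to one,*

$$\mathrm{Re}\,\lambda_2\ge e^{-h/2}-o(1)\ge k^{-1/2}-o(1).$$

*On this event, for all $I$, $\tau$ and $\varepsilon$ for which the phase-locked state described above exists,*

$$\tau_{\rm syn}\ge\frac{-1}{\ln\!\big[A_0+(1-A_0)(k^{-1/2}-o(1))\big]}\ge\frac2{\ln k}-o(1). \tag{19}$$

The case $\theta=1$ gives, under the same assumptions, the further limits anticipated in [2]. Phase oscillators $\dot\phi_i=\omega_0+\kappa\sum_jW_{ij}\sin(\phi_j-\phi_i)$ with $\kappa>0$ have the linearization $\kappa(H-1)$ at synchrony. Their synchronization rate is therefore at most $\kappa(1-k^{-1/2}+o(1))$.

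For coupled maps $x_i\mapsto f(x_i)+\kappa\sum_jW_{ij}[f(x_j)-f(x_i)]$ with $0\le\kappa\le1$, a synchronous orbit with Lyapunov exponent $\nu$ has the transverse exponent

$$\nu+\ln|1-\kappa+\kappa\lambda_2|\ge\nu-h/2-o(1).$$

Synchronous chaos is thus unstable as soon as its Lyapunov exponent exceeds half the entropy rate of the network by a fixed margin.

Random regular networks attain the limit (19). Let $Q$ be the average of $k\ge2$ independent uniform permutation matrices. Bordenave and Collins [18] proved that the norm of any fixed polynomial in these matrices, restricted to the vectors of sum zero, converges in probability to its norm in the regular representation of the free group. Haagerup's inequality [19] bounds the latter norm, for a combination of words of length $t$, by $t+1$ times the $\ell^2$ norm of its coefficients. For $Q^t$ this bound is $(t+1)k^{-t/2}$.

Given $r\in(k^{-1/2},1)$, choose $t$ so that this bound is less than $r^t/2$. With probability tending to one, the Neumann series then bounds $\|(z-Q)^{-1}\|$ on $|z|=r$ by a constant independent of $N$. Since $\|H-Q\|\le2\sigma\to0$, no eigenvalue crosses this circle along the segment from $Q$ to $H$. Thus $|\lambda_n|\le k^{-1/2}+o(1)$ for all $n\ge2$, and (1) holds asymptotically in the regime of Corollary 1.

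The locked state does exist here if, for example, $\sigma=(\ln N)^{-2}$. For $n$ a large multiple of $\ln N$, all entries of $Q^n$, and hence of $W^n$, equal $(1+o(1))/N$, so the Perron vector is asymptotically constant. With such errors, no connected $k$-regular network, whether small-world or specially designed, is asymptotically faster than a random one.

Neither the errors nor the absence of leaders can be dispensed with. The de Bruijn graph on $N=k^n$ vertices has $\pi_*=1/N$, but $Q^n$ has rank one, so without errors $\lambda_2=0$. For an example with leaders, couple $k$ units to each other and to themselves with weights $1/k$, and let every further unit receive input from $k$ earlier ones. Then $\pi_*=1/k$. The matrix $H$ is block triangular, its leading block is within $2\sigma$ of an orthogonal projection of rank one, and its other diagonal entries lie in $[0,\sigma]$. For $\sigma<1/4$, all non-trivial eigenvalues have modulus at most $2\sigma$.

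The factor $1-\sigma$ in the theorem can be removed if influence is measured in the actual network. This gives a directed Alon–Boppana theorem for disorder of any fixed strength.

**Corollary 2.** *Fix $k$, $\eta>0$ and a bounded unimodal probability density with compact support in $(0,\infty)$. There is $\delta>0$ with the following property. Take any strongly connected directed graph with in-degrees at most $k$, and give its edges independent weights with this density. Let $v,w$ be the right and left Perron vectors of the weighted adjacency matrix $W$, with $\sum_iv_iw_i=1$. Then, with probability at least $1-\eta$,*

$$\max_iv_iw_i>\delta\qquad\text{or}\qquad\mathrm{Re}\,\lambda_2(W)\ge(k^{-1/2}-2\eta)\,\lambda_1(W).$$

*Proof.* We may assume $\eta\le1/(4\sqrt k)$. Put $\mu=\sqrt{1-\eta}$ and condition on which interval $(\mu^{n+1},\mu^n]$, $n\in\mathbb Z$, contains each weight. If every matrix compatible with this conditioning satisfies the first alternative, there is nothing to prove. Otherwise fix a compatible matrix $W^0$ that violates it, and set

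$$Q_{ij}=\frac{W^0_{ij}v^0_j}{\lambda_1(W^0)\,v^0_i},\qquad u_{ij}=\frac{\mu W_{ij}}{W^0_{ij}}\in[1-\eta,1].$$

Then $Q$ is stochastic, with $\pi_i=v_i^0w_i^0\le\delta$. The $u_{ij}$ are conditionally independent with unimodal densities. These densities have a bound independent of the graph, because only finitely many of the intervals have positive probability. The matrix $(u_{ij}Q_{ij})$ is similar to a positive multiple of $W$ and has Perron root at most one. The theorem with $\theta=0$, $\sigma=\eta$ and $m=2$ gives the second alternative with conditional probability at least $1-\eta$. ∎

Earlier lower bounds for sparse non-Hermitian random matrices rely on the limiting eigenvalue distribution [5,6] or on a central limit theorem for traces of high powers [7,20]. Among them, Han's result [20] allows a deterministic underlying structure, but it requires centered entries and a symmetric, doubly stochastic profile of polynomially small variances. Inequality (13) requires neither a limiting distribution nor a count of paths, which is why the topology can be arbitrary. It does require continuously distributed couplings, so our theorem does not contain the results of [5–7] for unweighted random graphs.

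In conclusion, the speed limit found for random networks applies to every leaderless network of bounded in-degree whose couplings are subject to weak independent errors of the kind considered here. The asymptotic speed of the pulse-coupled oscillators is then at most half the entropy rate of the network, and random regular wiring is asymptotically optimal at every coupling strength. A network that robustly beats the limit by a fixed margin must contain a unit whose influence is bounded below independently of the network size.

Several questions remain open. Our proof does not cover discrete errors, or errors constrained to leave the total input of each unit exactly unchanged. It gives a diverging number of slow modes, but not a positive fraction of all modes. It would also be of interest to know whether errors as small as a power of $\pi_*$ suffice, and whether the same limit holds for oscillators whose stability matrix depends on the order of the incoming pulses.

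**References**

[1] S. H. Strogatz, Nature **410**, 268 (2001).

[2] M. Timme, F. Wolf, and T. Geisel, *Topological speed limits to network synchronization*, Phys. Rev. Lett. **92**, 074101 (2004).

[3] C. Grabow, S. Grosskinsky, and M. Timme, *Speed of complex network synchronization*, arXiv:1106.4337.

[4] S. Coste, *The spectral gap of sparse random digraphs*, arXiv:1708.00530.

[5] Y. He and J. Huang, *The oriented Kesten–McKay law for random regular digraphs*, arXiv:2609.05297.

[6] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[7] C. Bordenave and Y. Zhu, *A second eigenvalue lower bound for the directed configuration model*, arXiv:2611.07104.

[8] A. Nilli, Discrete Math. **91**, 207 (1991).

[9] O. Parzanchevski, *Ramanujan graphs and digraphs*, arXiv:1804.08028.

[10] T. Nishikawa and A. E. Motter, Phys. Rev. E **73**, 065106(R) (2006).

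[11] J.-C. Delvenne, R. Carli, and S. Zampieri, Systems Control Lett. **58**, 759 (2009).

[12] B. Golub and M. O. Jackson, Am. Econ. J. Microecon. **2**, 112 (2010).

[13] D. A. Spielman and S.-H. Teng, J. ACM **51**, 385 (2004).

[14] M. Denker, M. Timme, M. Diesmann, F. Wolf, and T. Geisel, Phys. Rev. Lett. **92**, 074103 (2004).

[15] D. M. Kane, Comput. Complexity **20**, 389 (2011).

[16] L. Hörmander, *Notions of Convexity* (Birkhäuser, Boston, 1994).

[17] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[18] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019).

[19] U. Haagerup, Invent. Math. **50**, 279 (1979).

[20] Y. Han, *Spectral radius concentration for inhomogeneous random matrices with independent entries*, arXiv:2501.01079.
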